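# OPTIMAL ACCURACY OF SUPPORT VECTOR CASCADES ON SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade trains a classifier by sending messages up a binary tree of processors, and may feed the result back for another pass. We determine how accurate a cascade can be on $n$ independent, identically distributed, linearly separable examples. The dimension and precision of the data are polylogarithmic in $n$, and messages have a sufficiently large polylogarithmic length.

For each fixed number $r$ of passes, a majority vote of small support vector machines attains test error $n^{-r/(r+1)}$, up to polylogarithmic factors. When each leaf holds polylogarithmically many examples, no cascade has a better worst-case exponent. In that setting, $\Theta(\sqrt{\log n/\log\log n})$ passes are necessary and sufficient to come within a polylogarithmic factor of the centralized rate $1/n$. For one pass and any leaf size $m$, the optimal worst-case error is $1/(m+\sqrt n)$, up to polylogarithmic factors. The lower bounds allow arbitrary computation and arbitrary output classifiers.

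## FIELD

This work concerns the statistical accuracy of parallel learning, in particular of support vector machines (SVMs) arranged in a tree.

## BACKGROUND

The Cascade SVM is described in H. P. Graf, E. Cosatto, L. Bottou and V. Vapnik, "Parallel Support Vector Method and Apparatus", U.S. Patent 8,135,652, 2012, and, with I. Durdanovic, in "Parallel Support Vector Machines: The Cascade SVM", NIPS 2004. Each node solves a small SVM and hands its support vectors to its parent. Those authors prove that repeated feedback eventually gives the global optimum. They also report that one pass is often accurate enough in practice, but give no bound on its test error.

On separable data, a central SVM has error of order $1/n$, apart from dimension and logarithmic factors. Several lines of work bear on whether a cascade can match this.

One approach is to combine local solutions once. For smooth, strongly convex estimation, averaging attains the centralized rate when the number of machines is at most the local sample size, as shown in Y. Zhang, J. Duchi and M. Wainwright, "Communication-Efficient Algorithms for Statistical Optimization", JMLR 2013. That result does not cover classification error on separable data. Another approach is to merge summaries, as in P. Agarwal et al., "Mergeable Summaries", PODS 2012. Their $\varepsilon$-approximations have size polynomial in $1/\varepsilon$.

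The closest algorithms use distributed boosting, as described in M.-F. Balcan, A. Blum, S. Fine and Y. Mansour, "Distributed Learning, Communication Complexity and Privacy", COLT 2012, and H. Daumé III, J. Phillips, A. Saha and S. Venkatasubramanian, "Efficient Protocols for Distributed Classification and Optimization", ALT 2012. Each boosting stage uses a broadcast. With polylogarithmic messages, the resulting guarantee improves by a polylogarithmic factor per pass. It therefore takes order $\log n/\log\log n$ passes to reach any error $n^{-c}$.

The closest lower bound is in D. Kane, R. Livni, S. Moran and A. Yehudayoff, "On Communication Complexity of Classification Problems", COLT 2019. Two parties with adversarially divided planar data must exchange about $\varepsilon^{-1/r}$ examples to reach error $\varepsilon$ in $r$ rounds. This does not apply to identically distributed data, where either party could learn alone. Y. Dagan and V. Feldman, "Interaction is Necessary for Distributed Learning with Privacy or Communication Constraints", STOC 2020, treat independent data, but each user holds one example and sends fewer bits than that example contains.

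The question addressed here is what accuracy a given number of passes can provide, over all possible choices of what the nodes compute and send.

## SUMMARY

Let $k$ leaves hold $m$ examples each, so that $n=km$. The data are separable and have polylogarithmic dimension and precision. Messages have $M=\lceil\log^C n\rceil$ bits, for a sufficiently large constant $C$. The errors in the following table are worst-case errors, up to polylogarithmic factors.

| Setting | Matching upper and lower bounds |
|---|---|
| Fixed number $r$ of passes, $m\le M$ | Error $n^{-r/(r+1)}$ |
| Reaching error $M/n$, $m\le M$ | $\Theta(\sqrt{\log n/\log\log n})$ passes |
| One pass, any $m$ | Error $1/(m+\sqrt n)$ |

The upper bounds come from running many boosting stages within one upward pass, although different branches never agree on their classifiers. They hold for every realizable class of finite VC dimension, and for kernel SVMs with a margin, if messages are counted in examples. The output is a combination of SVMs. It is not the maximum-margin hyperplane of the whole sample.

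The lower bounds in the first two rows already hold for lines in the plane. The last row shows that when $k\le m$, one pass is in the worst case no better than one leaf working alone, up to polylogarithmic factors.

Several tools are borrowed:

- Boosting by filtering is due to R. Schapire, "The Strength of Weak Learnability", Machine Learning, 1990.
- Giving up on examples with too few correct votes appears in Y. Freund, "Boosting a Weak Learning Algorithm by Majority", Information and Computation, 1995. The exponential weights are as in Freund and Schapire's AdaBoost, JCSS 1997.
- Lemma 2 is a form of the round elimination of P. Miltersen, N. Nisan, S. Safra and A. Wigderson, JCSS 1998, with the information-theoretic proof of P. Sen and S. Venkatesh, JCSS 2008.
- Nested planar configurations were used by Kane et al. Lemma 3 gives an explicit one suited to our purpose.

## BRIEF DESCRIPTION OF THE DRAWINGS

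FIG. 1 shows a filtering node.

```
child --+           +-- small random part --> train h
        +-- union --+
child --+           +-- the rest --> h wrong: keep     --+--> parent
                                     h right: keep half --+
```

FIG. 2 shows a selected path. The bracketed classifiers vote.

```
                 [h]
             /         \
           h            [h]
         /   \         /   \
        h     h      [h]    h
       / \   / \     / \   / \
      .   . .   .   .   u .   .
```

## DETAILED DESCRIPTION

We first describe the model and two procedures. The formal proofs are collected at the end. Throughout, $\log$ is to base 2, $[a]=\{1,\dots,a\}$, and $n$ exceeds a sufficiently large constant.

**Definition 1.** A *cascade* is a protocol on a complete binary tree with $k=2^L\ge2$ leaves. Each leaf holds $m$ independent examples $z=(x,y)$ from an unknown distribution $P$, with $y=\pm1$.

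In a *pass*, every node other than the root sends one message to its parent, after hearing from its children. Between passes, the root broadcasts one feedback message. Nodes have unlimited memory and computation, and may use shared and private randomness. Finally, the root outputs an arbitrary classifier $g$.

The cascade has *width* $M$ if every message, including the feedback, has $M$ bits. It *attains error* $\varepsilon$ on $P$ if, with probability at least $3/4$,
$$\operatorname{err}_P(g):=P(g(x)\ne y)\le\varepsilon .$$

**Why the original filter must be changed.** Consider five examples in $\mathbb R^3$:

| Point | Label | Probability |
|---|---|---|
| $(0,0,1)$ | $+$ | $0.01$ |
| $(0,0,-1)$ | $-$ | $0.01$ |
| $(2,0,0)$ | $+$ | $k^{1/4}/n$ |
| $(0,2,0)$ | $+$ | $k^{1/4}/n$ |
| $(-6,-6,5)$ | $+$ | the remainder |

The vector $(\frac12,\frac12,2)$ separates them. Let $k\to\infty$ with $m\ge\log^2k$. With probability tending to one, every leaf contains the first two points, both rare points occur, and no leaf contains both rare points.

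The hard-margin SVM on the first two points and $j$ of the rare points has bias zero and third weight $1$. Each of its other weights is $\frac12$ if the corresponding rare point is present, and zero otherwise. The multipliers are $(1\mp j/4)/2$ for the first two points and $1/4$ for each rare point.

The fifth point thus has functional margin at least $2$ at every leaf and is discarded. The root obtains $(\frac12,\frac12,1)$, which misclassifies that point. So the one-pass error of the original cascade tends to $0.98$.

**The local learner.** Our procedures use only the following property.

**Definition 2.** Let $\mathcal Z$ be a set of labelled examples. A learning rule $A$ has *capacity* $d\ge16\ln n$ on $\mathcal Z$ if the following holds for every distribution $Q$ on $\mathcal Z$ and every $1\le s\le n$. With probability at least $1-n^{-4}$ over $S\sim Q^s$,
$$\operatorname{err}_Q(A(S'))\le d/s\quad\text{for every finite sample }S'\supseteq S\text{ from }\mathcal Z.$$

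Two standard bounds supply this property. Each holds with probability $1-\delta$, simultaneously for all the classifiers concerned.

- Every consistent classifier from a class of VC dimension $v$ has error $O((v\log(2s)+\log(1/\delta))/s)$. See A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, JACM 1989.
- For data in a ball of radius $R$, every hyperplane with margin at least $\gamma$ on the sample has error $O(((R/\gamma)^2\log^2(2s)+\log(1/\delta))/s)$. See P. Bartlett and J. Shawe-Taylor, in *Advances in Kernel Methods*, 1999.

Hence the hard-margin SVM has capacity $O(p\log n)$ on separable data in $\mathbb R^p$. It has capacity $O((R/\gamma)^2\log^2n)$ on data of margin $\gamma$ in any feature space. On a sample that lacks one of the labels, it returns a consistent constant classifier.

**The voting cascade.** Fix $1\le r\le\log n$, and set
$$\rho=18d\log^2n,\qquad m_0=\lceil2r\rho\rceil .$$
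If $n<2m_0$, the error bound below is trivial. Otherwise, replace $k$ by the largest power of two with $n/k\ge m_0$, and let $L=\log k$. Any given cascade can simulate this tree: large leaves simulate subtrees, and small leaves forward their data for a few layers. Now $k>n/(2m_0)$, and each leaf has at least $m_0$ examples. Put
$$\ell=\Big\lceil\frac L{r+1}\Big\rceil,\qquad F_1=L,\qquad F_2=\dots=F_r=\ell,\qquad T=\sum_tF_t,\qquad\tau=\frac1{2T}.$$

Pass $t$ will select $F_t$ classifiers. Let $c_t(z)$ count the classifiers selected in passes $1,\dots,t$ that are correct on $z$, with $c_0=0$. Define
$$\mathcal A_t=\{z:c_j(z)>j\ell\text{ for }j=1,\dots,t\},\qquad
q_t(z)=\mathbf 1[z\in\mathcal A_{t-1}]\,2^{(t-1)\ell-c_{t-1}(z)}.$$
Here $\mathcal A_0=\mathcal Z$, so $q_1=1$, and always $q_t\le1$. Pass $t$ proceeds as follows.

1. Each leaf takes a Poisson($\rho$) number of unused examples. It sends each such example $z$ with probability $q_t(z)$.
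2. The lowest $L-F_t$ internal layers forward the union of their inputs.
3. Each node $v$ in the top $F_t$ layers filters, as in FIG. 1. It puts each incoming example in a training set with probability $\tau$, and applies $A$ to obtain $h_v$. Each remaining example is kept with probability $1$ if $h_v$ misclassifies it, and with probability $1/2$ otherwise.
4. A uniformly random leaf $u$ is chosen by fresh shared randomness. The $F_t$ classifiers on its path to the root are selected, sent up, and fed back, as in FIG. 2.

The output is the majority vote of the $T$ selected classifiers.

For one pass, the idea is simple. An example misclassified by the vote meets at most $L/2$ correct classifiers along the path. It therefore survives that path with probability at least about $k^{-1/2}$. Only a fraction of order $1/k$ of all examples survives. The misclassified examples must then have probability $O(k^{-1/2})$.

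**The repair step.** Suppose all nodes know a classifier $g$. Let $s=\lceil d\log^2n\rceil$. A repair uses two passes, each with fresh Poisson($\rho$) batches at the leaves.

1. The root collects the first $s$ examples, in left-to-right order, that $g$ misclassifies. If there are fewer than $s$, then $g$ is left unchanged. Otherwise the root broadcasts this sample $S$.
2. Leaves send the examples that $g$ classifies correctly. Every internal node puts each incoming example in a training set with probability $\tau$, and trains on that set together with $S$. Of the remaining examples, it keeps only those that its classifier misclassifies.

A random path is selected as before. The new classifier reverses $g(x)$ exactly when all $L$ classifiers on this path disagree with $g(x)$.

We now give the formal proofs, beginning with the upper bounds.

A *Poisson sample of intensity* $\mu$ consists of a Poisson($|\mu|$) number of independent draws from $\mu/|\mu|$, where $|\mu|$ denotes total mass. A union of independent Poisson samples is Poisson. If the points of a Poisson sample are coloured independently, with probabilities depending on the point, the colour classes are independent Poisson samples. A Poisson variable $N$ of mean $\lambda$ satisfies
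$$\Pr[N<\lambda/2]\le e^{-\lambda/8},\qquad \Pr[N>2\lambda]\le e^{-\lambda/3}.$$

**Lemma 1:** Let $S$ be a Poisson sample of intensity $\mu$ on $\mathcal Z$, with $|\mu|\le n$. With probability at least $1-2n^{-4}$, every $h=A(S')$ with $S'\supseteq S$ satisfies $\mu(h\text{ is wrong})\le2d$.

**Proof:** This is trivial if $|\mu|\le2d$. Otherwise $S$ has at least $s=\lceil|\mu|/2\rceil$ points, except with probability $e^{-d/4}\le n^{-4}$. Apply Definition 2 to the first $s$ of them. ∎

**Theorem 1:** Let $A$ have capacity $d$ on $\mathcal Z$, let $P$ be any distribution on $\mathcal Z$, and let $1\le r\le\log n$. With probability at least $7/8$, the voting cascade with $r$ passes has error
$$O\!\left(\Big(\frac{r\,d\log^2n}{n}\Big)^{r/(r+1)}\right).$$
Messages contain $O(rd\log^2n)$ examples and $O(\log n)$ classifiers. Each classifier is trained on $O(d\log^2n)$ examples, and at most $3\log n$ classifiers vote. All constants are absolute.

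**Proof:** First allow the leaves unlimited examples, and place no limit on message sizes. Since $T\le2L+r\le3\log n$,
$$(1-\tau)^T\ge\tfrac12,\qquad Td/\tau\le\rho.\tag{1}$$

Fix a pass $t$ and condition on the earlier passes. Given the training sets up to any layer, the outputs of that layer are independent Poisson samples. This follows by induction, because at each node the training set is independent of the remaining input.

Write $\mu_v$ for the intensity of the examples kept at $v$. A leaf has intensity $\rho q_tP$, and a forwarding node adds the intensities of its children. A filtering node with children $v',v''$ has intensity
$$\mu_v=(1-\tau)\,2^{-\mathbf 1[h_v\text{ is right}]}\,(\mu_{v'}+\mu_{v''}).\tag{2}$$
All these masses are at most $\rho k\le n$.

Call a filtering node *good* if
$$(\mu_{v'}+\mu_{v''})(h_v\text{ is wrong})\le2d/\tau.$$
By Lemma 1, all nodes are good in all passes, except with probability $2rkn^{-4}$. At a good node,
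$$|\mu_v|\le\tfrac12(|\mu_{v'}|+|\mu_{v''}|)+d/\tau .$$
Each node just below the filtering layers has mass $a_t=\rho2^{L-F_t}\int q_t\,dP$. If all nodes in the pass are good, it follows that
$$|\mu_v|\le a_t+F_td/\tau\quad\text{for every }v.\tag{3}$$

Let $b_u(z)$ count the correct classifiers on the path above leaf $u$ in this pass. Expanding (2) gives
$$|\mu_{\rm root}|=(1-\tau)^{F_t}\rho\sum_u\int q_t\,2^{-b_u}\,dP.\tag{4}$$
Thus the mass at the root controls the average exponential weight over all paths.

Put $\kappa=\rho2^{L-\ell}$ and $W_0=\rho$. For $1\le t\le r$, define
$$W_t=\kappa\Big(\int q_{t+1}\,dP+P(\mathcal A_t^c)\Big).$$
For every $1\le t\le r$ we then have $W_{t-1}=a_t+\kappa P(\mathcal A_{t-1}^c)$.

If leaf $u$ is selected, then $c_t=c_{t-1}+b_u$, and pointwise
$$q_{t+1}+\mathbf 1_{\mathcal A_{t-1}\setminus\mathcal A_t}\ \le\ \mathbf 1_{\mathcal A_{t-1}}2^{t\ell-c_t}\ =\ 2^\ell q_t2^{-b_u}.$$
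Consequently,
$$W_t\le\kappa P(\mathcal A_{t-1}^c)+\rho k\int q_t2^{-b_u}\,dP.$$
The choice of $u$ is independent of the training in this pass. When all nodes are good, (3) and (4) therefore give
$$\mathbb E_uW_t\le(1-\tau)^{-F_t}\big(W_{t-1}+F_td/\tau\big).\tag{5}$$

Let $T_t=F_1+\dots+F_t$. By (5),
$$X_t=\mathbf 1[\text{all nodes are good through pass }t]\,\Big((1-\tau)^{T_t}W_t+(T-T_t)d/\tau\Big)$$
is a nonnegative supermartingale. By (1), $X_0\le2\rho$, so the maximal inequality gives $\Pr[\max_tX_t\ge20\rho]\le1/10$. With probability $0.9-o(1)$, all nodes are good and $W_t\le40\rho$ for every $t$.

Each $z\in\mathcal A_r$ receives more than $r\ell$ correct votes, and $T=L+(r-1)\ell\le2r\ell$. The majority is therefore correct on $\mathcal A_r$. Its error is at most
$$W_r/\kappa\le40\cdot2^{\ell-L}\le80\,k^{-r/(r+1)}.\tag{6}$$

Finally, we impose the resource limits. A leaf runs out of examples with probability at most $e^{-r\rho/3}$. On the event above, (3) bounds every output mass by $41\rho$. For each node and pass, the probability that the mass is at most $41\rho$ while the output exceeds $100\rho$ examples is at most $e^{-\rho}$. We may therefore truncate these outputs at $100\rho$ examples, adding only $o(1)$ to the failure probability. Substituting $k>n/(2m_0)$ in (6) completes the proof. ∎

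**Theorem 2:** Let $A$ have capacity $d$ on $\mathcal Z$. A cascade with $3\lceil\sqrt{\log n/\log\log n}\,\rceil$ passes attains error $O(d\log^3n/n)$ on every distribution on $\mathcal Z$. Its messages contain $O(d\log^3n)$ examples and $O(\log n)$ classifiers, each trained on $O(d\log^2n)$ examples.

**Proof:** Let $r=\lceil\sqrt{\log n/\log\log n}\,\rceil$, and increase $m_0$ to $\lceil6r\rho\rceil$. Run $r$ voting passes and then $r$ repairs.

Consider one repair. Let $E$ be the set of examples on which $g$ errs, and let $\eta=P(E)$. If $\eta\ge2/k$, the root obtains its $s\le\rho$ examples except with probability $e^{-\rho/4}$. Apart from this failure, the repair is skipped only when $\eta<2/k$.

Otherwise, $S$ consists of $s$ independent draws from $P(\cdot\mid E)$. By Definition 2, except with probability $n^{-4}$, every classifier of the second pass has error at most $d/s$ under that distribution. An example in $E$ remains misclassified only if some classifier on the path is wrong on it. These examples have total probability at most
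$$\eta Ld/s\le\eta/\log n.$$

An example outside $E$ becomes misclassified exactly when every classifier on the path is wrong on it. In the second pass, (2) holds with the power of two replaced by $\mathbf 1[h_v\text{ is wrong}]$. Lemma 1 bounds every internal output mass by $2d/\tau\le\rho$, except with probability $2kn^{-4}$. Expanding the recursion as in (4), we obtain
$$\mathbb E_u\,P(z\notin E,\text{ all classifiers above }u\text{ are wrong})=\frac{|\mu_{\rm root}|}{\rho k(1-\tau)^L}\le\frac2k .$$

Outside the listed failures, a repair thus takes error $\eta$ to expected error at most $\eta/\log n+2/k$. These failures, together with exhausted leaves and oversized messages, have total probability $o(1)$.

Our choice of $r$ gives $(\log n)^r\ge n^{1/r}\ge k^{1/(r+1)}$. Start from (6), and count the error as zero after a failure. The expected final error is then at most $80/k+4/k$. By Markov's inequality, the error is at most $840/k$, except with probability $1/8+1/10+o(1)<1/4$. ∎

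We turn to the lower bounds. The first uses a game between two players.

Fix alphabet sizes $D_1,\dots,D_H$. The players own alternate moves. The owner of move $j$ holds a table containing an independent uniform symbol of $[D_j]$ for every string in $[D_1]\times\dots\times[D_{j-1}]$. Following both tables produces a string $\pi=(\pi_1,\dots,\pi_H)$.

The players exchange $H-1$ messages, using any randomness. Message $j$ has $B_j$ bits and is sent by the owner of move $j+1$. The player who does not own move $H$ then outputs a classifier $g$ on strings. Its *gap* is
$$\Gamma=\mathbf 1[g(\pi)=+]-\frac1{D_H}\#\{i:g(\pi_1,\dots,\pi_{H-1},i)=+\}\in[-1,1].$$

**Lemma 2:** Every such protocol satisfies $\mathbb E\Gamma\le\sum_{j<H}\sqrt{2B_j/D_j}$.

**Proof:** If $H=1$, then $g$ is independent of $\pi$, so $\mathbb E\Gamma=0$.

Otherwise fix the shared randomness, and call the first speaker Alice. Her table consists of independent parts $X_a$, one for each first move $a\in[D_1]$. Her first message $\Pi$ satisfies $\sum_aI(\Pi;X_a)\le B_1$. Compare the law of $(\Pi,X_a)$ with the product of its marginals. By Pinsker's and Jensen's inequalities, their total variation distance, averaged over $a$, is at most $\sqrt{B_1/(2D_1)}$.

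We build a protocol for the game with alphabets $D_2,\dots,D_H$. The players publicly draw a uniform $a$ and, independently, a message $\Pi$ from its marginal law. Alice uses her table as $X_a$. She draws the other parts and her private randomness from their conditional law given $(\Pi,X_a)$, choosing arbitrarily if that pair has probability zero.

The other player takes $a$ as his first move, uses his table below $a$, and fills the rest uniformly. They continue the original protocol from its second message and output $g(a,\cdot)$.

This experiment differs from the original one by at most the above total variation distance. The expected gaps therefore differ by at most $\sqrt{2B_1/D_1}$. Induction completes the proof. ∎

For even $H$, label a string $x$ by $f_\pi(x)=+$ if its longest common prefix with $\pi$ has even length, and by $f_\pi(x)=-$ otherwise.

**Lemma 3:** Let $Q=\max_jD_j\ge2$. There are two embeddings of the strings, both independent of $\pi$, under which every $f_\pi$ is a linear classifier:

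(a) an embedding in $\mathbb Z^2$ with coordinates of $O(H\log(HQ))$ bits;

(b) an embedding in a Euclidean space with radius-to-margin ratio at most $2H$.

**Proof:** For (a), put $G=4H^2Q^2$, $\omega_i=G^{H-i}$ and $\sigma_i=(-1)^{i-1}$. Define the integer
$$\Phi(x,\pi)=\sum_i\sigma_i\omega_i^2(x_i-\pi_i)^2+2\sum_{i<j}\omega_i\omega_j(x_i-\pi_i)(\sigma_ix_j-\sigma_j\pi_j).$$
The terms involving both strings sum to $-2(\sum_i\omega_ix_i)(\sum_j\sigma_j\omega_j\pi_j)$. For fixed $\pi$, therefore, $\Phi$ is an affine function of the point
$$\Big(\sum_i\omega_ix_i,\ \ \sum_i\sigma_i\omega_i^2x_i^2+2\sum_{i<j}\sigma_i\omega_i\omega_jx_ix_j\Big).$$
The first coordinate determines $x$, since $G>Q$.

Suppose $x$ first differs from $\pi$ at position $e$. All terms with $i<e$ vanish. The square term with $i=e$ has sign $\sigma_e$ and magnitude at least $\omega_e^2$. The other terms have total magnitude at most $3H^2Q^2\omega_e^2/G<\omega_e^2$. Also $\Phi(\pi,\pi)=0$. Hence $f_\pi=\operatorname{sign}(\Phi+\frac12)$.

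For (b), give each nonempty prefix its own orthonormal vector $\mathbf e$. Put
$$\phi(x)=\sum_j\mathbf e_{x_1\dots x_j},\qquad w=\sum_j(-1)^j\mathbf e_{\pi_1\dots\pi_j}.$$
Both vectors have norm $\sqrt H$, and $\langle w,\phi(x)\rangle+\frac12=\frac12f_\pi(x)$. ∎

**Theorem 3:** Let $1\le r\le\log n$ and $M\ge\max(m,\log n)$. For every cascade of width $M$ with $r$ passes, there is a linearly separable distribution on which it does not attain error
$$\varepsilon=n^{-r/(r+1)}M^{-8r}.$$
The distribution can be taken in $\mathbb Z^2$, with coordinates of $O(r\log(nM))$ bits. Alternatively, it can be taken in a feature space with $R/\gamma\le4r$.

**Proof:** Put
$$K=\lceil n^{1/(r+1)}\rceil,\qquad U=KM^7,\qquad\lambda=M^4,\qquad N=100n.$$
Use the game with $H=2r$. Bob owns the odd moves, which have alphabet size $U$. Alice owns the even moves, which have alphabet size $\lambda$, except that $D_H=N$.

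The tables define a distribution $P$. With probability $K/n$, draw a *Bob string* by following Bob's table and making the even moves uniformly at random. Otherwise draw an *Alice string* by following Alice's table and making the odd moves uniformly at random. Label the string by $f_\pi$ and embed it by Lemma 3.

An Alice string can first leave $\pi$ only at an odd move, so it is positive. Likewise, a Bob string is negative unless it equals $\pi$.

*An accurate classifier has a large gap.* The string $\pi$ has probability at least $\frac12U^{-r}>\varepsilon$. Each string $(\pi_1,\dots,\pi_{H-1},i)$ has probability at least
$$\frac Kn\,\lambda^{-(r-1)}\frac1N\ge\frac{100\varepsilon}N,$$
and all of these except $\pi$ are negative. Thus $\operatorname{err}_P(g)\le\varepsilon$ implies $\Gamma\ge1-0.01-1/N\ge0.98$.

*The players can simulate the cascade.* They publicly choose which of the $n$ positions hold Bob strings. Each privately samples the strings of his or her own type. Alice labels hers $+$, and Bob labels his $-$. Some label is incorrect with probability at most $n/N=0.01$. There are more than $100K$ Bob positions with probability at most $0.01$, and in that case the players give up.

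Mark the root, every leaf containing a Bob position, and all ancestors of those leaves. Bob simulates the marked nodes. Alice simulates the unmarked nodes, whose subtrees contain only her examples.

In each pass, Alice sends the messages that go from unmarked children to marked parents. There are at most $2(100KL+1)$ of them. In the first pass she also sends her examples in the marked leaves. There are at most $100Km$ of these, and each string takes at most $M^3$ bits. Since $L,m\le M$, her whole message fits in $200KM^4$ bits.

Bob completes the pass and replies with the $M$ bits of feedback. After the last pass he outputs $g$. Lemma 2 gives
$$\mathbb E\Gamma\le r\sqrt{400KM^4/U}+r\sqrt{2M/\lambda}\le22/\sqrt M<0.4.$$

If the cascade attained error $\varepsilon$ for every pair of tables, the simulation would have $\Gamma\ge0.98$ with probability at least $0.73$. Then $\mathbb E\Gamma\ge0.73\cdot0.98-0.27>0.4$, a contradiction. ∎

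This proof transmits the contents of the marked leaves, which is why it needs $m\le M$. For one pass, a different construction removes that restriction. It makes a few rare examples look almost like ordinary ones, so that a machine cannot tell which are worth sending.

**Theorem 4:** Suppose $k$ machines hold $m$ independent examples each, with $n=km$. Each sends a single message of $M$ bits to a referee, where $1\le M\le m$. They may share randomness but do not otherwise communicate. For every such protocol, there is a linearly separable distribution on $\{0,1\}^p$, with $p=O(\log^7n)$, on which it does not attain error
$$10^{-6}/(m+kM).$$
Consequently, for any leaf size $m$, no one-pass cascade of width $M\le n/4$ attains error $10^{-6}/(m+3\sqrt{nM})$ on all such distributions.

**Proof:** Put
$$\varepsilon=\frac{10^{-4}}{m+kM},\qquad J=\lceil2\log n\rceil,\qquad a=3J^3,\qquad D=\lceil3a\ln n\rceil.$$
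A string in $[a]^D$ *avoids* $\xi$ if it differs from $\xi$ in every coordinate. Let $\nu$ be uniform on $[a]^D$, and let $\nu_\xi$ be uniform on the strings avoiding $\xi$. Under $\nu$, avoidance has probability $\theta=(1-1/a)^D\le n^{-3}$.

Choose independent uniform strings $\xi,\zeta$. In the *real experiment*, examples are pairs $(x',x'')$ of three types:

| Type | Probability | Law | Label |
|---|---|---|---|
| ordinary | $1-2\varepsilon$ | $\nu\times\nu$ | $+$ |
| negative | $\varepsilon$ | $\nu_\xi\times\nu$ | $-$ |
| hidden | $\varepsilon$ | $\nu_\xi\times\nu_\zeta$ | $+$ |

Let $P$ have the same law of points, but with labels
$$\operatorname{sign}\big((D+1)\,\#\{i:x'_i=\xi_i\}-\#\{i:x''_i=\zeta_i\}+\tfrac12\big).$$
This rule is linear in the $2aD$ indicators of the symbols. It agrees with the table on every hidden example, and on the other types except with probability $\theta$. A sample from $P$ can therefore be coupled to equal the real sample, except with probability $n^{-2}$.

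For the output $g$, define
$$\Gamma=(\nu_\xi\times\nu_\zeta)(g=+)-(\nu_\xi\times\nu)(g=+).$$
If $\operatorname{err}_P(g)\le\varepsilon/100$, then $\Gamma\ge0.98-\theta\ge0.97$. A protocol attaining this error for all $\xi,\zeta$ would satisfy, in the real experiment,
$$\mathbb E\Gamma\ge0.74\cdot0.97-0.26>0.4.\tag{7}$$

Fix the protocol's randomness. In the *null experiment*, replace each hidden example by a fresh ordinary one. Then $g$ is independent of $\zeta$ given $\xi$. Since $\nu_\zeta$ averages to $\nu$, the null experiment has $\mathbb E\Gamma=0$.

We compare the experiments using the squared Hellinger distance
$$\mathrm{hel}^2(\mu,\mu')=1-\sum_w\sqrt{\mu(w)\mu'(w)}.$$
It is jointly convex, subadditive on products, at most $1$, and at most the relative entropy. Total variation distance is at most $\sqrt{2\,\mathrm{hel}^2}$.

*A few rare strings are nearly uniform.* Draw $j\le J$ strings from $\nu_\xi$, with $\xi$ uniform. Let $n_i$ be the number of distinct symbols in coordinate $i$, and let $V=\sum_i(j-n_i)$ count repetitions. The joint density of the strings relative to $\nu^j$ is
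$$\prod_i\frac{1-n_i/a}{(1-1/a)^j}\le(1-1/a)^{-V},$$
by Bernoulli's inequality. This is at most $4$ when $V\le a$.

Reveal the symbols one at a time, given $\xi$. Each is a repetition with conditional probability at most $J/(a-1)$. Hence
$$\Pr[V>a]\le2^{-a}\,\mathbb E2^V\le2^{-a}\exp\frac{J^2D}{a-1}\le2^{-3J^3}e^{1.4J^3}\le n^{-2}.$$

*One message hardly changes.* For one machine, let $\mathcal N$ be its negative positions and $\mathcal I$ its hidden positions. Let $Y$ and $Z$ be the points at these positions, respectively.

Given $(\mathcal N,\mathcal I,Y,Z)$, consider two laws of its message. In the first, the ordinary positions are filled uniformly. In the second, all positive positions, including $\mathcal I$, are filled uniformly. Let $\Delta(\mathcal N,\mathcal I,Y,Z)$ be the squared Hellinger distance between these laws. This function does not involve $\xi$ or $\zeta$.

By convexity, the squared distance between the real and null message laws given $\xi,\zeta$, averaged over $\xi,\zeta$, is at most $\mathbb E\Delta$.

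Since $2\varepsilon m\le1$, we have $\Pr[|\mathcal N|+|\mathcal I|>J]\le1/J!\le n^{-2}$. Apply the density bound to the first halves of $(Y,Z)$, and independently to the second halves of $Z$. This gives
$$\mathbb E\Delta\le3n^{-2}+16\,\mathbb E_0\Delta,$$
where $\mathbb E_0$ keeps the law of the positions but makes $Y$ and $Z$ uniform.

To bound $\mathbb E_0\Delta$, fix $\mathcal N$ and $Y$. The positive points $X_i$ are now independent and uniform. The message $\Pi$ is a function of them that does not depend on $\mathcal I$. For fixed $\mathcal I$, the average of $\Delta$ over $Z$ is at most
$$I(\Pi;X_{\mathcal I})\le\sum_{i\in\mathcal I}I(\Pi;X_i\mid X_{<i}).$$
This inequality uses the chain rule and the independence of the $X_i$. The same sum taken over all positive positions is at most $M$. Each positive position belongs to $\mathcal I$ with probability $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Thus $\mathbb E_0\Delta\le2\varepsilon M$.

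*All messages together hardly change.* Given $\xi,\zeta$, the machines are independent in both experiments. The average squared Hellinger distance between the two laws of all messages is therefore at most
$$k(3n^{-2}+32\varepsilon M)\le0.005.$$
The average total variation distance is at most $0.1$. So the real experiment has $\mathbb E\Gamma\le0.2$ for every fixing of the randomness. This contradicts (7).

For a cascade, take the lowest layer whose nodes have at least $\sqrt{nM}$ examples below them. It lies below the root, because $\sqrt{nM}\le n/2$. Treat its subtrees as machines, and everything above as the referee. There are $k'$ machines with $m'$ examples each, where
$$M\le m'\le\max(m,2\sqrt{nM}),\qquad k'M\le\sqrt{nM}.$$
The first assertion now gives the second. ∎

**Theorem 5:** Consider all linearly separable distributions on integer points in dimension at most $\log^8n$, with coordinates of at most $\log^8n$ bits. Fix a sufficiently large constant $C$, and consider cascades of width $M=\lceil\log^Cn\rceil$.

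(a) If $m\le M$ and $r$ is fixed, the least error attainable on all these distributions in $r$ passes is $n^{-r/(r+1)}$, within a factor $(\log n)^{O(r)}$.

(b) If $m\le M$, the least number of passes that attains error $M/n$ on all these distributions is $\Theta(\sqrt{\log n/\log\log n})$.

(c) For every $m$, the least error attainable on all these distributions in one pass is $1/(m+\sqrt n)$, within a factor $(\log n)^{O(1)}$.

The implied constants may depend on $C$.

**Proof:** The SVM has polylogarithmic capacity on these data. Each classifier in Theorems 1 and 2 can be transmitted as its training set, so those cascades fit in width $M$. The planar distributions of Theorem 3 and the distributions of Theorem 4 belong to the stated class.

Part (a) follows from Theorems 1 and 3.

Theorem 2 gives the upper bound in (b). If $r\le\log n$ passes attain error $M/n$, Theorem 3 implies $M^{8r+1}>n^{1/(r+1)}$. Hence $(r+1)(8r+1)>\log n/\log M$, which gives the lower bound.

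Theorem 4 gives the lower bound in (c). For the upper bound, use Theorem 1 with $r=1$ when $m\le\sqrt n$. Otherwise forward the SVM of one leaf. It has error at most $d/m$ with high probability, and in dimension $p$ it is determined by $O(p)$ support vectors. ∎

We have not determined the optimal error for several passes when the leaves are much larger than the messages. Nor do we treat label noise.

**The results claimed are:**

1. On independent, identically distributed data with a local learner of capacity $d$, the voting cascade attains error $O((rd\log^2n/n)^{r/(r+1)})$ in $r\le\log n$ passes.
2. In the setting of Theorem 5 with $m\le M$, the exponent $r/(r+1)$ is optimal among all cascades for every fixed $r$.
3. In the setting of claim 2, $\Theta(\sqrt{\log n/\log\log n})$ passes are necessary and sufficient to attain error $M/n$.
4. In the setting of Theorem 5 with any leaf size $m$, the optimal one-pass error is $1/(m+\sqrt n)$, up to polylogarithmic factors.
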